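\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathsf{E}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vech}{\mathsf{Vech}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mc}{\mathcal}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}

\begin{document}

\title{A short proof of the limit theory for moving sums\\ in large factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Barigozzi, Cho and
Trapani, the Gumbel limit of a moving sum statistic computed from principal
component factors. The proof covers their whole range of bandwidths, quotes no
strong invariance principle, and controls the estimation error by second moments
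alone. Their consistency theorem follows from the same lemmas. The printed
statement needs two corrections, to a centring constant and to the form of one
assumption, and we show that it is false without either of them.
\end{abstract}

\noindent\textit{Keywords:} MOSUM, factor model, Gaussian coupling

\noindent\textit{MSC subject classification:} 62M10, 62H25

\section{Introduction}

When the loadings of a large factor model break, the second moments of the
principal component factors shift. \citet{bct}, henceforth BCT, search for such
shifts with the moving sum (MOSUM) method studied by \citet{hs} and \citet{ek}.
Their main result, Theorem~1, gives the limit law of the maximal MOSUM statistic
when there is no break. Their Theorem~3 shows that its local maximisers recover
the breaks when there are some. \citet{cc} obtain consistency results for a
related procedure on matrix time series, but we know of no other proof of the
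limit law.

The argument of BCT has thirteen preliminary lemmas. It bounds higher moments of
each term in the expansion of \citet{bai}, repeats the calculation for maximal
partial sums, and combines the outcome with the strong invariance principles of
\citet{aue} and \citet{blw}. For directly observed vectors, \citet{kr} likewise
start from a strong invariance principle. This is a deep tool, and it costs more
than the problem requires. For instance, the multivariate theorem of \citet{kw}
attains the optimal rate under a decay of dependence that becomes faster as the
number of moments grows, whereas BCT assume only an exponent above two.

In this paper, we prove both theorems from four lemmas, based on two
observations. First, the estimated factors can be written exactly as
$\wh g_t=B^\top g_t+Qw_t$, where $B$ and $Q$ do not depend on $t$ and $w_t$
involves no estimated quantity. The matrices $B$ and $Q$ come out of every sum
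over time, so their moments are never needed, and two second-moment bounds for
$w_t$ suffice. Second, a MOSUM sees only increments over one bandwidth. Blocks
can therefore be coupled with Gaussian vectors one at a time, and it does not
matter how the errors accumulate over the whole sample. Apart from textbook
inequalities, we quote two results: a central limit bound for i.i.d.\ vectors,
and the Gaussian extreme value theorem on which BCT also rely.

Several ingredients are borrowed. The matrix $B$ is the rotation $H_{NT,4}$ of
\citet{bn}, whose use of matrix norms we follow. Lemma~\ref{lem:ind} uses the
stopping argument of \citet{hj}. Expansions into finitely dependent sequences
appear in \citet{bhs} and \citet{lxw}. Blockwise coupling goes back to \citet{bp},
and \citet{ms} carry it out in Wasserstein distance. The final localisation step
follows \citet{ek} and BCT.

Section~\ref{sec:mosum} recalls the model and the procedure.
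Section~\ref{sec:theory} states the results and explains the two corrections, and
Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm, and $|\xi|_p=(\E\|\xi\|^p)^{1/p}$. The operator $\vech$ lists the
lower triangle of a symmetric matrix, and $\mathbf I$ is an identity matrix. The
letters $I$ and $J$ denote intervals of integers, of sizes $|I|$ and $|J|$, within
$\{1,\dots,T\}$ unless stated otherwise. Limits are taken as
$\min(N,T)\to\infty$, and $\lesssim$ hides a constant depending only on the
constants in the assumptions.

\section{MOSUM procedure for data segmentation}\label{sec:mosum}

\subsection{Model}

With change points $0=k_0<k_1<\dots<k_R<k_{R+1}=T$, the observations are
\[
X_t=\Lambda g_t+e_t\in\R^N,\qquad
g_t=A_jf_t\in\R^r\quad\text{for }k_j<t\le k_{j+1}.
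\]
The numbers $r$ and $R$ are fixed. Under $\mc H_0:R=0$, we have $g_t=f_t$.
Stacking the observations as rows gives the $T\times N$ matrix
$X=G\Lambda^\top+\mc E$.

\subsection{Methodology}

Let the diagonal matrix $\wh\Phi$ hold the $r$ largest eigenvalues of
$(NT)^{-1}XX^\top$ in decreasing order. Let
$\wh G=[\wh g_1,\dots,\wh g_T]^\top$ hold the corresponding eigenvectors, scaled
so that $\wh G^\top\wh G=T\mathbf I$. For an integer bandwidth $\gamma$ and
$\gamma\le k\le T-\gamma$, put
\[
M(k)=\frac1{\sqrt{2\gamma}}\vech\Big(\sum_{t=k+1}^{k+\gamma}\wh g_t\wh g_t^\top
-\sum_{t=k-\gamma+1}^{k}\wh g_t\wh g_t^\top\Big),\qquad
\mc T_V(k)=\|V^{-1/2}M(k)\|,
\]
where $V$ is a positive definite $d\times d$ matrix and $d=r(r+1)/2$. The test
statistic is $\max_k\mc T_V(k)$. Given $\eta\in(0,1)$ and a threshold
$D_{T,\gamma}$, a point $k$ is \emph{selected} if $\mc T_V(k)>D_{T,\gamma}$ and $k$
maximises $\mc T_V$ over $[k-\eta\gamma,k+\eta\gamma]$, ties going to the smallest
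index. The selected points are denoted by $\wh k_1<\dots<\wh k_{\wh R}$.

\section{Theoretical properties}\label{sec:theory}

\subsection{Assumptions}

The assumptions are numbered as in BCT, and $c_0$ is a fixed constant. Let
$\sigma_{st}=\E(e_s^\top e_t)/N$ and $z_{st}=e_s^\top e_t/N-\sigma_{st}$.

\begin{assum}\label{a:f}
We have $f_t=\phi(\varepsilon_t,\varepsilon_{t-1},\dots)$ with $\phi$ measurable
and $\varepsilon_t$ i.i.d., and $\E f_t=0$. For some $\nu>8$ and $a_0>2$,
$|f_t|_\nu<\infty$ and $|f_t-f^*_{t,l}|_\nu\le c_0l^{-a_0}$ for $l\ge1$, where
$f_{t,l}^*$ is formed by replacing all $\varepsilon_s$, $s\le t-l$, by independent
copies. The matrix $\Sigma_F=\E(f_tf_t^\top)$ and the long-run covariance matrix
$D$ of $\vech(f_tf_t^\top)$ are positive definite.
\end{assum}

\begin{assum}\label{a:l}
$\Lambda$ is deterministic, and
$\|\Lambda^\top\Lambda/N-\Sigma_\Lambda\|\le c_0N^{-1/2}$ for a positive definite
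$\Sigma_\Lambda$.
\end{assum}

\begin{assum}\label{a:e}
For all $s,t\le T$, we have $\sum_{u=1}^T|\sigma_{ut}|\le c_0$,
$\E z_{st}^2\le c_0/N$ and $\E\|\Lambda^\top e_t\|^2\le c_0N$.
\end{assum}

\begin{assum}\label{a:fe}
For all $s\le T$ and all intervals $J$,
\[
\text{\upshape(i)}\ \ \E\Big\|\sum_{t\in J}z_{st}g_t\Big\|^2\le\frac{c_0|J|}N,\qquad
\text{\upshape(ii)}\ \ \E\Big\|\sum_{t\in J}\Lambda^\top e_tg_t^\top\Big\|_F^2\le c_0N|J|.
\]
\end{assum}

\begin{assum}\label{a:cp}
We have $k_j=\lfloor\tau_jT\rfloor$ for fixed $0<\tau_1<\dots<\tau_R<1$, and
$\|A_j\|\le c_0$. With $\Sigma_G=T^{-1}\sum_t\E(g_tg_t^\top)$, the eigenvalues of
$\Sigma_G\Sigma_\Lambda$ are distinct and bounded away from zero.
\end{assum}

\begin{assum}\label{a:nt}
$T^{1/2+\epsilon_\circ}/N\to0$ for some $\epsilon_\circ>0$.
\end{assum}

With one exception, these conditions follow from the weaker version ($\rho=1$) of
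those in BCT, whose Assumptions 2(i), 3(i), 3(v), 3(vi) and 4(iii) we do not need.
The exception is Assumption~\ref{a:fe}(ii), which BCT print for the trace
$\sum_{t\in J}g_t^\top\Lambda^\top e_t$ of the matrix above. They present it as an
extension of Assumption~F2 of \citet{bai}, which concerns the whole matrix, and
they apply it after reducing to $r=1$, where the two forms agree. The trace form
is enough for Theorem~\ref{thm:null} when $r=1$ or $T=O(N)$, see
Appendix~\ref{app:trace}. In general it is not, as Example~\ref{ex} shows.

\subsection{Asymptotic null distribution}

Let $\zeta=\max\{2/\nu,\,1-\min(1,\log N/\log T)\}$ and $L=\log(T/\gamma)$. The
bandwidth condition of BCT is
\begin{equation}\label{eq:bw}
T^{2\zeta}L/\gamma\to0\quad\text{and}\quad\gamma/T\to0.
\end{equation}
For an $r\times r$ matrix $B$, let $\mc L(B)$ be the matrix of the map
$\vech(A)\mapsto\vech(B^\top AB)$ on symmetric $A$. It is invertible when $B$ is.
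Under $\mc H_0$, let $H_0$ be the probability limit of
\[
H=(NT)^{-1}\Lambda^\top\Lambda\,G^\top\wh G\,\wh\Phi^{-1}.
\]
As in BCT, this presupposes that the signs of the columns of $\wh G$ are chosen so
that the limit exists. Lemma~\ref{lem:pc} shows that this is possible.

\begin{thm}\label{thm:null}
Let Assumptions \ref{a:f}--\ref{a:nt}, condition \eqref{eq:bw} and $\mc H_0$ hold.
Put $V=\mc L(H_0)D\mc L(H_0)^\top$,
\[
a(x)=\sqrt{2\log x},\qquad
b_d(x)=2\log x+\tfrac d2\log\log x+\log\tfrac32-\log\Gamma(d/2).
\]
\begin{enumerate}
\item[(a)] For every $y\in\R$,
\[
\p\Big(a(T/\gamma)\max_{\gamma\le k\le T-\gamma}\mc T_V(k)-b_d(T/\gamma)\le y\Big)
\to\exp(-2e^{-y}).
\]
\item[(b)] The same is true of $\mc T_{\wh V}$ for any positive definite $\wh V$
with $\|\wh V-V\|=o_P(1/L)$.
\end{enumerate}
\end{thm}

BCT print $\log(1/2)$ in place of $\log(3/2)$. Their proof passes to the first
difference $W(s+1)-W(s-1)$ of a Wiener process, whereas the MOSUM corresponds to
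$W(s+1)-2W(s)+W(s-1)$. The constant $3/2$ agrees with \citet{kr}. By
Theorem~\ref{thm:null}, the printed centring gives the limit $\exp(-6e^{-y})$, so a
nominal $5\%$ test has asymptotic size $1-0.95^3\approx14\%$. The next example
shows that the other correction is also needed.

\begin{ex}\label{ex}
Let $f_t$ be i.i.d.\ $\mc N(0,\mathrm{diag}(2,1))$, and let the $i$th row of
$\Lambda$ be $(1,(-1)^i)$. For even $N\le T$ with $T$ even, set
\[
e_t=\pi_t\theta\Lambda\Omega f_t,\qquad\theta=(NT)^{-1/4},\qquad
\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\]
where $\pi_t=1$ for $t\le T/2$ and $\pi_t=-1$ afterwards. For other $(N,T)$, set
$e_t=0$. This array satisfies Assumptions 1--6 as printed in BCT, with $R=0$. Take
$N$ and $T$ even, $N\asymp T^{2/3}$ and $\gamma\asymp T^{9/10}$. Then \eqref{eq:bw}
holds, but $\mc T_V(T/2)/\log T\to\infty$ in probability. The verification is in
Appendix~\ref{app:trace}.
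\end{ex}

\subsection{Consistency in multiple change point estimation}

Let $\delta_j=A_j\Sigma_FA_j^\top-A_{j-1}\Sigma_FA_{j-1}^\top$ and
$d_j=\|\delta_j\|$.

\begin{assum}\label{a:size}
$D_{T,\gamma}/\sqrt L\to\infty$, and $D_{T,\gamma}=o(d_j\sqrt\gamma)$ for
$1\le j\le R$.
\end{assum}

The threshold of BCT is of order $\omega_T^{(1)}\sqrt L$ with
$\omega_T^{(1)}\to\infty$, and it meets this condition under their Assumption~7.

\begin{thm}\label{thm:cons}
Let Assumptions \ref{a:f}--\ref{a:size} and \eqref{eq:bw} hold, and run the
procedure with a fixed positive definite matrix $\wt V$. For every sequence
$\omega_T\to\infty$,
\[
\p\Big(\wh R=R\ \text{ and }\ |\wh k_j-k_j|\le\min(\eta\gamma,\ \omega_Td_j^{-2})
\text{ for }1\le j\le R\Big)\to1.
\]
\end{thm}

This gives both parts of Theorem~3 of BCT. The rate $d_j^{-2}$ is obtained with
$\nu>8$, where they ask for $\nu>16$.

\section{Conclusions}\label{sec:conc}

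The null limit and the consistency of the MOSUM procedure follow from an exact
factorisation of the estimation error and a coupling over single windows. In
practice, critical values should be computed with the constant $\log(3/2)$. We have
not revisited the construction of an estimator $\wh V$ for
Theorem~\ref{thm:null}(b), which is the subject of Proposition~2 of BCT.

\begin{thebibliography}{99}\small
\bibitem[Aue et al.(2014)]{aue} Aue, A., H\"ormann, S., Horv\'ath, L. and
Hu\v{s}kov\'a, M. (2014). Dependent functional linear models with applications to
monitoring structural change. \emph{Statist. Sinica} 24.
\bibitem[Bai(2003)]{bai} Bai, J. (2003). Inferential theory for factor models of
large dimensions. \emph{Econometrica} 71.
\bibitem[Bai and Ng(2020)]{bn} Bai, J. and Ng, S. (2020). Simpler proofs for
approximate factor models of large dimensions. arXiv:2008.00254.
\bibitem[Barigozzi et al.(2025)]{bct} Barigozzi, M., Cho, H. and Trapani, L.
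(2025). Moving sum procedure for multiple change point detection in large factor
models. \emph{J. Time Series Anal.}; arXiv:2410.02918.
\bibitem[Berkes et al.(2011)]{bhs} Berkes, I., H\"ormann, S. and Schauer, J.
(2011). Split invariance principles for stationary processes.
\emph{Ann. Probab.} 39.
\bibitem[Berkes et al.(2014)]{blw} Berkes, I., Liu, W. and Wu, W.~B. (2014).
Koml\'os--Major--Tusn\'ady approximation under dependence. \emph{Ann. Probab.} 42.
\bibitem[Berkes and Philipp(1979)]{bp} Berkes, I. and Philipp, W. (1979).
Approximation theorems for independent and weakly dependent random vectors.
\emph{Ann. Probab.} 7.
\bibitem[Bonis(2020)]{bonis} Bonis, T. (2020). Stein's method for normal
approximation in Wasserstein distances with application to the multivariate central
limit theorem. \emph{Probab. Theory Related Fields} 178; arXiv:1905.13615.
\bibitem[Cen and Cho(2026)]{cc} Cen, Z. and Cho, H. (2026). Multiple change point
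detection in the mean and covariance of high-dimensional matrix time series.
arXiv:2610.07392.
\bibitem[Eichinger and Kirch(2018)]{ek} Eichinger, B. and Kirch, C. (2018). A MOSUM
procedure for the estimation of multiple random change points. \emph{Bernoulli} 24.
\bibitem[Hoffmann-J{\o}rgensen(1974)]{hj} Hoffmann-J{\o}rgensen, J. (1974). Sums of
independent Banach space valued random variables. \emph{Studia Math.} 52.
\bibitem[Hu\v{s}kov\'a and Slab\'y(2001)]{hs} Hu\v{s}kov\'a, M. and Slab\'y, A.
(2001). Permutation tests for multiple changes. \emph{Kybernetika} 37.
\bibitem[Karmakar and Wu(2020)]{kw} Karmakar, S. and Wu, W.~B. (2020). Optimal
Gaussian approximation for multiple time series. \emph{Statist. Sinica} 30.
\bibitem[Kirch and Reckruehm(2024)]{kr} Kirch, C. and Reckruehm, K. (2024). Data
segmentation for time series based on a general moving sum approach.
\emph{Ann. Inst. Statist. Math.} 76; arXiv:2207.07396.
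\bibitem[Liu et al.(2013)]{lxw} Liu, W., Xiao, H. and Wu, W.~B. (2013). Probability
and moment inequalities under dependence. \emph{Statist. Sinica} 23.
\bibitem[Mies and Steland(2023)]{ms} Mies, F. and Steland, A. (2023). Sequential
Gaussian approximation for nonstationary time series in high dimensions.
\emph{Bernoulli} 29.
\bibitem[Steinebach and Eastwood(1996)]{se} Steinebach, J. and Eastwood, V.~R.
(1996). Extreme value asymptotics for multivariate renewal processes.
\emph{J. Multivariate Anal.} 56.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs}

Throughout, $p=\nu/2>4$, $q=\lceil2p^2\rceil$, $\kappa=1/(2q)$ and
$C_{NT}=\sqrt{\min(N,T)}$. We write $W$ for a standard Wiener process in $\R^d$.
The reflection principle and a union bound give
\begin{equation}\label{eq:mod}
\E\sup_{0\le u\le v\le T,\ v-u\le\ell}\|W(v)-W(u)\|\lesssim\sqrt{\ell\log(T/\ell)}
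\qquad(0<\ell\le T/2).
\end{equation}
The two quoted results are as follows.

\begin{enumerate}
\item[(F1)] \citep[Theorem~1]{bonis}. If $\xi_1,\dots,\xi_h$ are i.i.d.\ centred
vectors in $\R^d$ with covariance $\mathbf I$, their sum can be coupled with
$Z\sim\mc N(0,h\mathbf I)$ so that
$|\sum_i\xi_i-Z|_2\le14\,d^{1/4}|\xi_1|_4^2$.

\item[(F2)] \citep[Lemma~3.1 and Remark~3.1]{se}. For $y\in\R$, as $x\to\infty$,
\[
\p\Big(a(x)\sup_{1\le s\le x-1}\frac{\|W(s+1)-2W(s)+W(s-1)\|}{\sqrt2}-b_d(x)\le y\Big)
\to\exp(-2e^{-y}).
\]
\end{enumerate}
The process in (F2) has independent stationary coordinates, with correlation
$1-\frac32|s|$ at lags $|s|\le1$ and zero at lags $|s|\ge2$. This is the origin of
the constant $3/2$. The result is used in this form in the proof of Theorem~2.1 in
the arXiv version of \citet{kr}.

\subsection{Preliminary lemmas}

The first lemma bounds sums over short intervals by the largest summand and a
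variance term.

\begin{lem}\label{lem:ind}
Let $\xi_1,\dots,\xi_n$, $n\le T$, be independent centred vectors with
$|\xi_i|_2\le\sigma$, and let $\xi^*=\max_i\|\xi_i\|$. For $\ell\ge1$,
\[
\E\max_{J\subset[1,n],\ |J|\le\ell}\Big\|\sum_{i\in J}\xi_i\Big\|
\le q\big(\E\xi^*+2T^\kappa\sigma\sqrt\ell\big).
\]
\end{lem}

\begin{proof}
Fix $y>0$ and a starting index. Add up the next $\lfloor\ell\rfloor$ terms in order
(fewer at the end of the sample), resetting the sum to zero whenever its norm
exceeds $y$. Given the past at the start or at a reset, a further reset has
probability at most $\ell\sigma^2/y^2$, by Kolmogorov's inequality. So $q$ resets
occur with probability at most $(\ell\sigma^2/y^2)^q$. If there are fewer, every
partial sum consists of at most $q$ pieces, each of norm at most $y+\xi^*$. Let
$\Xi$ be the maximum in the statement and $y_0=T^\kappa\sigma\sqrt\ell$. A union
bound over the starting index gives $\p(\Xi/q-\xi^*>y)\le(y_0/y)^{2q}$, and
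integration yields $\E(\Xi/q-\xi^*)_+\le2y_0$.
\end{proof}

Define $Y_t=D^{-1/2}\vech(f_tf_t^\top-\Sigma_F)$, and
$S(u)=\sum_{1\le t\le u}Y_t$ for real $u\ge0$. Let
$Y_t^{(l)}=\E(Y_t\mid\varepsilon_{t-l+1},\dots,\varepsilon_t)$ and $Y_t^{(0)}=0$.
If $Y_{t,l}^*$ is computed from $f_{t,l}^*$, then
$Y_t-Y_t^{(l)}=\E(Y_t-Y_{t,l}^*\mid\varepsilon_s,s\le t)$. The Jensen and
Cauchy--Schwarz inequalities therefore give
\begin{equation}\label{eq:dep}
|Y_t-Y_t^{(l)}|_p\lesssim(1+l)^{-a_0}\qquad(l\ge0).
\end{equation}

\begin{lem}\label{lem:dep}
Under Assumption~\ref{a:f}, for all integers $n,\ell\ge1$, we have
$\cov(S(n))=n\mathbf I+O(1)$ and
\[
\Big|\max_{k\le n}\|S(k)\|\Big|_4\lesssim\sqrt n,\qquad
\E\max_{|J|\le\ell}\Big\|\sum_{t\in J}Y_t\Big\|\lesssim T^{1/p}+T^\kappa\sqrt\ell.
\]
\end{lem}

\begin{proof}
As $Y_l^{(l)}$ is independent of $Y_0$, \eqref{eq:dep} gives
$\|\E(Y_lY_0^\top)\|\lesssim l^{-a_0}$. The first claim follows, since
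$\sum_ll^{1-a_0}<\infty$ and the long-run covariance of $Y_t$ is $\mathbf I$.

The other two bounds hold for any independent centred sequence with
$|\xi_t|_p\le1$. One follows from Doob's inequality and expansion of the fourth
moment, the other from Lemma~\ref{lem:ind} and $\E\xi^*\le T^{1/p}$. Now write
\[
Y_t=\sum_{l\ge1}\sum_{i=1}^l\xi_t^{l,i},\qquad
\xi_t^{l,i}=(Y_t^{(l)}-Y_t^{(l-1)})\,\mathbb I_{\{t\equiv i\bmod l\}}.
\]
For each $(l,i)$, the $\xi_t^{l,i}$ are independent and centred, with
$|\xi_t^{l,i}|_p\lesssim l^{-a_0}$. The triangle inequality and
$\sum_ll^{1-a_0}<\infty$ transfer both bounds to $Y_t$.
\end{proof}

\begin{lem}\label{lem:couple}
Under Assumption~\ref{a:f} and \eqref{eq:bw}, for each $T$ there is a Wiener
process $W$ on an enlarged probability space such that
\[
\sup_{0\le u\le v\le T,\ v-u\le\gamma}\|S(v)-S(u)-W(v)+W(u)\|
=o_P\big(\sqrt{\gamma/L}\big).
\]
\end{lem}

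\begin{proof}
We use blocks of length $m=\lceil\gamma^{1-1/p}\rceil$, joined into groups of
$h=\lceil\gamma^{1/(2p)}\rceil$ consecutive blocks. A group has length
$\ell=hm\asymp\gamma^{1-1/(2p)}$. Put $\lambda=T^{1/p}+T^\kappa\sqrt\ell$. By
\eqref{eq:bw}, $T^{1/p}=o(\sqrt{\gamma/L})$. In particular $T\le\gamma^{p/2}$
eventually, so $T^\kappa\sqrt\ell\lesssim\gamma^{1/2-1/(8p)}$ and
$L\lesssim\log\gamma$. Thus $\lambda=o(\sqrt{\gamma/L})$, and it suffices to bound
the expected supremum by $O(\lambda)$.

\emph{Independent blocks.} For $1\le i\le T/m$, write
$S(im)-S((i-1)m)=U_i+U_i'$, where $U_i$ is the conditional expectation of the
left-hand side given $\varepsilon_{(i-1)m+1},\dots,\varepsilon_{im}$. Then the
vectors $U_i=\sum_{l=1}^mY^{(l)}_{(i-1)m+l}$ are i.i.d., and $|U_i'|_p\lesssim1$ by
\eqref{eq:dep}. H\"older's inequality gives
\begin{equation}\label{eq:rem}
\E\max_{J\subset[1,T/m],\ |J|\le\gamma/m}\sum_{i\in J}\|U_i'\|
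\lesssim(\gamma/m)^{1-1/p}(T/m)^{1/p}\le T^{1/p}.
\end{equation}

\emph{Coupling.} By Lemma~\ref{lem:dep}, $|U_1|_4\lesssim\sqrt m$ and
$\cov(U_1)=\cov(S(m))-\cov(U_1')=m\mathbf I+O(1)$. Hence
$\cov(U_1)^{1/2}=\sqrt m\,\mathbf I+O(m^{-1/2})$. Applying (F1) to
$\cov(U_1)^{-1/2}U_i$, we couple the sum of the $U_i$ in a group with an
$\mc N(0,\ell\mathbf I)$ vector, with $L^2$ error
$O(\sqrt m+\sqrt{h/m})=O(\sqrt m)$. Do this independently for each group, and use
independent Brownian bridges to make the Gaussian vectors the increments
$W(j\ell)-W((j-1)\ell)$ of a Wiener process. The coupling errors $\Delta_j$,
$1\le j\le T/\ell$, are i.i.d.\ and centred, with $|\Delta_j|_2\lesssim\sqrt m$.

\emph{Errors in a window.} By Lemma~\ref{lem:dep} and \eqref{eq:mod}, the largest
increments of $S$ and $W$ over lengths at most $\ell$ have expectation
$O(\lambda)$. Each $\Delta_j$ is such an increment of $S-W$ minus $h$ consecutive
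$U_i'$, so $\E\max_j\|\Delta_j\|\lesssim\lambda$ by \eqref{eq:rem}. Since
$m\gamma/\ell=\gamma/h\le\ell$, Lemma~\ref{lem:ind} gives
\begin{equation}\label{eq:err}
\E\max_{J\subset[1,T/\ell],\ |J|\le\gamma/\ell}\Big\|\sum_{j\in J}\Delta_j\Big\|
\lesssim\lambda+T^\kappa\sqrt{m\gamma/\ell}\lesssim\lambda.
\end{equation}
An interval $(u,v]$ of length at most $\gamma$ consists of at most $\gamma/\ell$
whole groups and at most two pieces of length at most $\ell$. The groups are covered
by \eqref{eq:rem} and \eqref{eq:err}, and the pieces by the increment bound.
\end{proof}

The last lemma contains all that we need about principal components.

\begin{lem}\label{lem:pc}
Under Assumptions \ref{a:f}--\ref{a:nt}, there is a random $r\times r$ matrix $B$
for which the following hold, on an event of probability tending to one.
\begin{enumerate}
\item[(i)] There are a variable $K=O_P(1)$ and, for each interval $I$, a variable
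$\rho(I)\ge0$ such that
\[
\max_{J\subset I}\Big\|\sum_{t\in J}(\wh g_t\wh g_t^\top-B^\top g_tg_t^\top B)\Big\|
\le K\rho(I),\qquad\E\rho(I)\lesssim\min\big(T^\zeta,\sqrt{|I|}\big).
\]
\item[(ii)] $\|B\|+\|B^{-1}\|=O_P(1)$.
\item[(iii)] Under $\mc H_0$, the signs in $\wh G$ can be chosen so that $H_0$
exists. For any such choice, $H_0$ is invertible and $B=H_0+O_P(T^{-1/8})$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\epsilon=T^{-1/8}$, and note that $C_{NT}^2\ge\sqrt T$ eventually. The
symmetric matrix $(\sigma_{st})$ has absolute row sums at most $c_0$, and hence norm
at most $c_0$. So
\[
\|\mc E\|^2=\|\mc E\mc E^\top\|\le c_0N+N\Big(\sum_{s,t}z_{st}^2\Big)^{1/2}
=O_P(N+T\sqrt N)=O_P(NT\epsilon^2).
\]
Lemma~\ref{lem:dep}, applied to each segment, gives
$G^\top G/T=\Sigma_G+O_P(T^{-1/2})$. Let the diagonal matrix $\Phi$ hold the
eigenvalues of $\Sigma_G\Sigma_\Lambda$ in decreasing order. By
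Assumption~\ref{a:l} and Weyl's inequality for the singular values of
$X=G\Lambda^\top+\mc E$, we have $\wh\Phi=\Phi+O_P(\epsilon)$. We work on the event
that $\wh\Phi$ is invertible, and there $\|\wh\Phi^{-1}\|=O_P(1)$.

The eigenvector equation reads $\wh\Phi\wh g_t=(NT)^{-1}\wh G^\top XX_t$, and
$XX_t=X\Lambda g_t+G\Lambda^\top e_t+\mc Ee_t$. Therefore
\begin{equation}\label{eq:key}
\wh g_t=B^\top g_t+Qw_t,
\end{equation}
where
\[
B=\frac{\Lambda^\top X^\top\wh G}{NT}\wh\Phi^{-1},\qquad
Q=\wh\Phi^{-1}\Big[\frac{\wh G^\top G}T,\ \frac{\wh G^\top}{\sqrt T}\Big],\qquad
w_t=\begin{bmatrix}\Lambda^\top e_t/N\\
T^{-1/2}(z_{st}+\sigma_{st})_{s\le T}\end{bmatrix}\in\R^{r+T}.
\]
Since $\|\wh G\|=\sqrt T$, we have $\|B\|+\|Q\|=O_P(1)$ and
$B-H=(NT)^{-1}\Lambda^\top\mc E^\top\wh G\wh\Phi^{-1}=O_P(\epsilon)$.

(i) Assumptions \ref{a:e} and \ref{a:fe}, together with
$\sum_s\|\sum_{t\in J}\sigma_{st}g_t\|^2\le c_0^2\sum_{t\in J}\|g_t\|^2$, give
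\begin{equation}\label{eq:two}
\E\|w_t\|^2\lesssim C_{NT}^{-2},\qquad
\E\Big\|\sum_{t\in J}w_tg_t^\top\Big\|_F^2\lesssim|J|C_{NT}^{-2}.
\end{equation}
By \eqref{eq:key}, the first inequality in (i) holds with
\[
K=\|Q\|^2+2\|Q\|\|B\|,\qquad
\rho(I)=\sum_{t\in I}\|w_t\|^2+\max_{J\subset I}\Big\|\sum_{t\in J}w_tg_t^\top\Big\|_F.
\]
We bound the maximum by the Rademacher--Menshov argument. Each $J\subset I$ is a
disjoint union of $O(\log T)$ dyadic subintervals of $I$, and all the dyadic
subintervals together have total length $O(|I|\log T)$. By the Cauchy--Schwarz
inequality and \eqref{eq:two}, the squared maximum has expectation
$O(|I|C_{NT}^{-2}\log^2T)$. Thus
\[
\E\rho(I)\lesssim|I|C_{NT}^{-2}+\sqrt{|I|}\,C_{NT}^{-1}\log T.
\]
This is $O(\sqrt{|I|})$ because $C_{NT}^2\ge\sqrt T$. It is $O(T^\zeta)$ because
$TC_{NT}^{-2}\le T^\zeta$ and $\zeta\ge2/\nu$.

(ii) By \eqref{eq:key} and the first bound in \eqref{eq:two},
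$\|\wh G-GB\|/\sqrt T=O_P(\epsilon)$. Substituting this into
$\wh G^\top\wh G/T=\mathbf I$ and
$H\wh\Phi=(\Lambda^\top\Lambda/N)(G^\top\wh G/T)$ gives
\begin{equation}\label{eq:B}
B^\top\Sigma_GB=\mathbf I+O_P(\epsilon),\qquad
\Sigma_\Lambda\Sigma_GB=B\Phi+O_P(\epsilon).
\end{equation}
As $\Sigma_G$ is bounded, the first relation shows that $\|B^{-1}\|=O_P(1)$.

(iii) Now $\Sigma_G=\Sigma_F$. Diagonalising
$\Sigma_F^{1/2}\Sigma_\Lambda\Sigma_F^{1/2}$ gives a fixed matrix $H_*$ with
$H_*^\top\Sigma_FH_*=\mathbf I$ and $\Sigma_\Lambda\Sigma_FH_*=H_*\Phi$. For
$Z=H_*^{-1}B$, \eqref{eq:B} becomes $Z^\top Z=\mathbf I+O_P(\epsilon)$ and
$\Phi Z-Z\Phi=O_P(\epsilon)$. The diagonal entries of $\Phi$ are distinct, so $Z$ has
off-diagonal entries $O_P(\epsilon)$ and diagonal entries $\pm1+O_P(\epsilon)$. Thus
both $B$ and $H$ equal $H_*\Pi+O_P(\epsilon)$ for a diagonal sign matrix $\Pi$.
Replacing $\wh G$ by $\wh G\Pi$ makes $H$ converge. Whenever $H$ converges to $H_0$,
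we have $\p(H_*\Pi=H_0)\to1$, because $\Pi$ takes finitely many values.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:null}}

We prove (b), which contains (a). For real $u\in[\gamma,T-\gamma]$, let
\[
M^\circ(u)=\frac{S(u+\gamma)-2S(u)+S(u-\gamma)}{\sqrt{2\gamma}},\qquad
\mc T^\circ=\sup_u\|M^\circ(u)\|.
\]
As $M^\circ(u)=M^\circ(\lfloor u\rfloor)$, the supremum is a maximum over integers.
By Lemma~\ref{lem:couple}, replacing $S$ by $W$ changes $\mc T^\circ$ by
$o_P(L^{-1/2})$. Since $a(T/\gamma)=\sqrt{2L}$, Brownian scaling and (F2) show that
$a(T/\gamma)\mc T^\circ-b_d(T/\gamma)$ has the stated limit. In particular,
$\mc T^\circ=O_P(\sqrt L)$.

By Lemma~\ref{lem:pc}(i) with $I=\{1,\dots,T\}$, uniformly in $k$,
\[
\wh V^{-1/2}M(k)=PM^\circ(k)+O_P(T^\zeta/\sqrt\gamma),\qquad
P=\wh V^{-1/2}\mc L(B)D^{1/2}.
\]
The remainder is $o_P(L^{-1/2})$ by \eqref{eq:bw}. The matrix $P^\top P$ is a smooth
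function of $(B,\wh V)$ near $(H_0,V)$, and equals $\mathbf I$ at that point. So
$P^\top P=\mathbf I+o_P(1/L)$, by Lemma~\ref{lem:pc}(iii) and the hypothesis on
$\wh V$. Consequently
\[
\max_k\mc T_{\wh V}(k)=(1+o_P(1/L))\,\mc T^\circ+o_P(L^{-1/2})
=\mc T^\circ+o_P(L^{-1/2}),
\]
and Slutsky's theorem completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:cons}}

Put $\wt M(k)=\sqrt{2\gamma}\,\wt V^{-1/2}M(k)$ and
\[
\psi_t=\wt V^{-1/2}\vech\big(\wh g_t\wh g_t^\top-B^\top\E(g_tg_t^\top)B\big),\qquad
\mu_j=\wt V^{-1/2}\vech(B^\top\delta_jB).
\]
By Lemma~\ref{lem:pc}(ii), $d_j/\|\mu_j\|=O_P(1)$. On each segment,
$g_tg_t^\top-\E(g_tg_t^\top)$ is a bounded linear image of $Y_t$. Hence Lemmas
\ref{lem:couple} and \ref{lem:pc} and \eqref{eq:mod} give
$\max_{|J|\le\gamma}\|\sum_{t\in J}\psi_t\|=O_P(\sqrt{\gamma L})$. Uniformly in $k$,
therefore,
\begin{equation}\label{eq:tent}
\wt M(k)=\sum_{j=1}^R(\gamma-|k-k_j|)_+\,\mu_j+O_P(\sqrt{\gamma L}).
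\end{equation}
The remainder is $o_P(\gamma d_j)$ by Assumption~\ref{a:size}, and the points
$k_0,\dots,k_{R+1}$ are eventually more than $4\gamma$ apart.

\emph{Detection.} By \eqref{eq:tent} and Assumption~\ref{a:size}, the following hold
with probability tending to one. The statistic exceeds the threshold at each $k_j$,
and is below it at distance $\gamma$ or more from all of them. If
$\eta\gamma/2<|k-k_j|<\gamma$, moving $k$ by $\lfloor\eta\gamma/2\rfloor$ towards
$k_j$ strictly increases the statistic. So every selected point is within
$\eta\gamma/2$ of some $k_j$, and the selection rule allows at most one for each
$j$. Conversely, the first maximiser over $|k-k_j|\le2\gamma$ exceeds the threshold,
so it lies within $\gamma$ of $k_j$ and is selected. Thus $\wh R=R$,
$|\wh k_j-k_j|\le\eta\gamma/2$ and $\|\wt M(\wh k_j)\|\ge\|\wt M(k_j)\|$.

\emph{Localisation.} Fix $j$, and let $n_0=\omega_Td_j^{-2}$ and
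$c\in\{k_j-\gamma,k_j,k_j+\gamma\}$. By the fourth-moment bound in
Lemma~\ref{lem:dep} and by Lemma~\ref{lem:pc}, for $2^i\le2\gamma$ all sums of
$\psi_t$ over subintervals of $(c-2^i,c+2^i]$ have norm at most $K'\rho_i$. Here
$K'=O_P(1)$ does not depend on $i$, and $\E\rho_i\lesssim2^{i/2}$. Taking $J_n$ to be
either $(c-n,c]$ or $(c,c+n]$, we get
\[
\max_{n_0\le n\le\gamma}\frac1n\Big\|\sum_{t\in J_n}\psi_t\Big\|
\le2K'\sum_{n_0\le2^i\le2\gamma}2^{-i}\rho_i=O_P(n_0^{-1/2})=o_P(d_j).
\]
For $n=|k-k_j|\in[n_0,\gamma]$, the vector $\wt M(k)-\wt M(k_j)+n\mu_j$ is a
combination of three such sums, with coefficients of modulus at most two. With
\eqref{eq:tent}, this gives, uniformly in these $k$,
\[
\wt M(k)-\wt M(k_j)=-n\big(\mu_j+o_P(d_j)\big),\qquad
\wt M(k)+\wt M(k_j)=(2\gamma-n)\big(\mu_j+o_P(d_j)\big).
\]
The inner product of the two vectors is $\|\wt M(k)\|^2-\|\wt M(k_j)\|^2$. With
probability tending to one, it is negative for all these $k$, and so
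$|\wh k_j-k_j|<n_0$.\qed

\subsection{The trace form of Assumption~\ref{a:fe}(ii)}\label{app:trace}

This subsection is not used in the proofs above.

\emph{The case $T=O(N)$.} Assumption~\ref{a:fe}(ii) serves only to bound the first
$r$ rows of $\sum_{t\in J}w_tg_t^\top$, and Theorem~\ref{thm:null} needs these to be
$o_P(\sqrt{\gamma/L})$ uniformly over $|J|\le\gamma$. Assumption~3(iv) of BCT gives
$|\Lambda^\top e_t|_8\lesssim\sqrt N$. By H\"older's inequality, those rows have norm
at most
\[
\frac{\gamma^{3/4}}N\Big(\sum_{t\le T}\|\Lambda^\top e_t\|^4\|g_t\|^4\Big)^{1/4}
=O_P(\gamma^{3/4}T^{1/4}N^{-1/2})=O_P\big(\sqrt\gamma\,e^{-L/4}\big),
\]
which is small enough.

\emph{Verification of Example~\ref{ex}.} Here the assumption numbers refer to BCT.
Assumptions 1, 2, 3(i), 5 and 6 are immediate. For even $N\le T$ with $T$ even, we
have $\Lambda^\top\Lambda=N\mathbf I$ and $N\theta^2\le1$, and
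\[
e_s^\top e_t=\pi_s\pi_tN\theta^2f_s^\top f_t,\qquad
\Lambda^\top e_t=\pi_tN\theta\,\Omega f_t,\qquad
|e_{it}|\le\sqrt2\,\theta\|f_t\|.
\]
These give 3(ii)--(v). The sums in 3(vi) and 4(iii) have independent terms with
bounded moments of every order, whose means add up to zero (for 4(iii), because
$\sum_t\pi_t=0$). Rosenthal's inequality gives both conditions. Every moment norm of
the sum over $J$ in 4(i) is $O(|J|N\theta^2)=O(\sqrt{N|J|})$. The sum in 4(ii)
vanishes, because $f_t^\top\Omega f_t=0$. The matrix $V$ is well defined, since the
proof of Lemma~\ref{lem:pc}(iii) does not use Assumption~\ref{a:fe}.

Now $X_t=\Lambda\wt f_t$ with $\wt f_t=(\mathbf I+\pi_t\theta\Omega)f_t$. So $X$ has
rank two, and $\wh g_t=\wt B^\top\wt f_t$ for some $\wt B$ with
$\|\wt B^{-1}\|^2=\|T^{-1}\sum_t\wt f_t\wt f_t^\top\|=O_P(1)$. At $T/2$, the
covariance of $\wt f_t$ jumps by $-2\theta(\Omega\Sigma_F+\Sigma_F\Omega^\top)$, which
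has norm $2\theta$. Hence $\mc L(\wt B^{-1})M(T/2)$, the MOSUM of
$\vech(\wt f_t\wt f_t^\top)$ at $T/2$, has bounded variance and a mean whose norm is
of exact order $\theta\sqrt\gamma\asymp T^{1/30}$. It follows that
$\mc T_V(T/2)/\log T\to\infty$ in probability.\qed

\end{document}
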